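# Identification for Colored Log-Concave Channels: A Surface Area Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic identification over additive channels whose noise vector has a known, arbitrary log-concave density. No independence, stationarity or smoothness is assumed. For every bounded signal set in $\mathbb R^N$ and every fixed error level below $1/2$, we determine the logarithm of the largest codebook to within $O(N)$. It is the log packing number of the signal set with respect to the polar projection body of the noise. We apply this to peak-limited inter-symbol interference (ISI) channels with a uniformly stable, null-free filter of sublinear length and a polynomially conditioned noise covariance $\Sigma$. Their capacity in the scale $n^{nR}$ is the growth exponent of a minimal surface area of the noise. For Gaussian noise it equals $\frac12-\limsup_n\frac{\log\det\Sigma}{2n\log n}$. Among log-concave noises with the same covariance, Gaussian noise is the worst, the best gains exactly $1/2$, and every intermediate value occurs.

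## I. Introduction

A receiver in the identification problem [1], [2] has one message in mind and must decide whether it was sent. With deterministic encoding and a continuous input alphabet, the number of messages can grow like $n^{nR}$ in the block length $n$ [3], [4]. For white Gaussian noise, the achievable rate of deterministic identification (DI) was raised from $1/4$ to $3/8$ by galaxy codes [5], and then to the optimal value $1/2$ by Colomer, Deppe, Boche and Winter [6]. Huffmann and Boche [7] obtained the value $1/2$ for a broad class of Gaussian noise processes with memory. Rate–reliability bounds for linear Gaussian channels are given in [8], and memoryless non-Gaussian channels are treated in [4], [9].

Salariseddigh and Deppe [10] studied Gaussian channels with $n^\kappa$ ISI taps and a covariance spectrum between $n^{-\mu}$ and $n^{\mu/2}$. For $\kappa+\mu<1/2$ they placed the capacity between $(1-2\kappa-2\mu)/4$ and $1+\kappa+\mu/2$. They observed that these bounds cannot tell whether memory helps or hurts, and suggested looking for a characterization through intrinsic properties of the noise. That question reaches beyond Gaussian noise, and log-concave laws form a natural setting for it. This class contains the Gaussian, uniform, Laplace and exponential laws. It is closed under linear filtering, independent sums and conditioning on convex sets.

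In this paper we answer the question for the whole log-concave class. The governing property turns out to be the surface area of the noise, which its spectrum does not determine. To our knowledge, no DI capacity formula was available for non-Gaussian additive noise with general memory. The Gaussian case, which is the part closest to [6] and [7], closes the gap in [10].

The difficulty lies in achievability, since a single test must reject all other codewords. As in [5] and [6], we test at several scales. Those works use Euclidean projections of the output, whereas the geometry here need not be Euclidean. Our tests instead estimate the information content $-\log f(Z)$ of the realized noise. Its fluctuations can be of order $\sqrt N$ [11]. Using Ehrhard's inequality, we show that it can be estimated from the output with an error that depends on the uncertainty about the input but not on the dimension (Lemma 2).

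### A. Notations

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $G$ for a standard Gaussian vector. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

A *body* is an origin-symmetric compact convex set with nonempty interior. For a bounded set $\mathbb S\subset\mathbb R^d$ and a body $\mathbb L$, let $\operatorname{Pack}(\mathbb S,\mathbb L)$ be the largest number of points of $\mathbb S$ whose pairwise differences lie outside $\mathbb L$. Around a maximal such set, the translates of $\mathbb L/2$ are disjoint and the translates of $\mathbb L$ cover $\mathbb S$. Hence, for compact $\mathbb S$,
$$
\frac{\operatorname{Vol}(\mathbb S+\mathbb L)}{\operatorname{Vol}(2\mathbb L)}\le \operatorname{Pack}(\mathbb S,\mathbb L)\le\frac{\operatorname{Vol}(\mathbb S+\mathbb L/2)}{\operatorname{Vol}(\mathbb L/2)}. \tag{1}
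$$
For bodies $\mathbb L\subset\mathbb L'$, covering a bounded $\mathbb S$ by translates of $\mathbb L'$ and applying (1) to each gives
$$
\operatorname{Pack}(\mathbb S,\mathbb L')\le \operatorname{Pack}(\mathbb S,\mathbb L)\le 3^d\,\frac{\operatorname{Vol}(\mathbb L')}{\operatorname{Vol}(\mathbb L)}\operatorname{Pack}(\mathbb S,\mathbb L'). \tag{2}
$$

### B. Organization

Section II sets up the model. Section III states and proves the main theorems, Section IV interprets them, and Section V concludes. Appendix A states the published results (T1)–(T8) that we use. The other appendices prove the auxiliary statements.

## II. System Model and Coding Preliminaries

### A. Colored Log-Concave Channel

The channel is
$$
Y=c+Z,\qquad c\in\mathbb S,
$$
where the signal set $\mathbb S\subset\mathbb R^N$ is bounded and nonempty. The noise has density $f=e^{-V}$, with $V:\mathbb R^N\to(-\infty,\infty]$ convex and lower semicontinuous. Both terminals know $f$. We write $\Sigma$ for the covariance of $Z$, and set $V_0=\min V$ and $\mathbb K_t=\{V\le t\}$. The sets $\mathbb K_t$ are compact and convex.

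The peak-limited ISI channel with taps $h_0,\dots,h_{K-1}$ is the case
$$
N=n+K-1,\qquad \mathbb S=H\mathbb Q,\qquad \mathbb Q=[-P,P]^n,
$$
where $H=[h_{i-j}]$ is the $N\times n$ convolution matrix.

### B. Identification Coding

**Definition 1 (Identification code).** A DI code with error $\lambda$ consists of codewords $c_1,\dots,c_M\in\mathbb S$ and Borel sets $\mathbb D_1,\dots,\mathbb D_M$ such that, for all $i$ and all $i'\ne i$,
$$
\Pr(c_i+Z\notin\mathbb D_i)\le\lambda,\qquad \Pr(c_{i'}+Z\in\mathbb D_i)\le\lambda .
$$
These are the type I and type II errors. The largest possible $M$ is denoted by $M(\mathbb S,\lambda)$.

**Definition 2 (Identification capacity).** For a sequence of ISI channels with fixed $P$, a rate $R\ge0$ is achievable if, for each $\lambda>0$, we have $M(H\mathbb Q,\lambda)\ge n^{nR}$ for all large $n$. The capacity $\mathbb C_{\rm I}$ is the supremum of the achievable rates.

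### C. Geometry of the Noise

Define the overlap, its level sets and its slope at the origin by
$$
g(v)=\int\min\{f(z),f(z+v)\}\,dz,\qquad \Omega_m=\{g\ge e^{-m}\},\qquad \|v\|_f=\lim_{\epsilon\downarrow0}\frac{1-g(\epsilon v)}{\epsilon}.
$$
Thus $1-g(v)$ is the total variation distance between $Z$ and $Z+v$. In convex geometry the $\Omega_m$ are called *convolution bodies*, and $\Pi=\{v:\|v\|_f\le1\}$ is the *polar projection body* [12], [13]. Replacing $Z$ by $AZ$, with $A$ invertible, replaces these sets by $A\Omega_m$ and $A\Pi$.

For the analysis we introduce the *noise level* $T=V(Z)+E$, where $E$ is an independent exponential variable of mean one. The pair $(Z,T)$ has density $e^{-t}\mathbf 1\{z\in\mathbb K_t\}$. The next lemma collects standard facts.

**Lemma 1.**

(a) The function $g$ is even, continuous, log-concave and positive definite, and $g(0)=1$.

(b) $\|\cdot\|_f$ is a norm of the form $\int|\langle v,u\rangle|\,d\nu(u)$, with $\nu$ a finite measure on the unit sphere. Moreover, $1-\|v\|_f\le g(v)\le e^{-\|v\|_f}$.

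(c) For $m,a\ge1$, the set $\Omega_m$ is a body, $\Pi/2\subset\Omega_m\subset m\Pi$, and $\Omega_{am}\subset a\Omega_m$.

(d) For $\sigma\ge0$, $\Pr(V(Z+v)\le T+\sigma)\le e^\sigma g(v)$, with equality at $\sigma=0$.

(e) $T\ge V_0$, and $\Pr(T>V_0+3N+2b)\le e^{-b}$ for $b\ge0$.

*Proof.* See Appendix B. ∎

For an $N\times n$ matrix $H$ of rank $n$, define the *minimal surface area* of the noise as seen from the input:
$$
\mathcal A_n=\inf_{A\in\mathbb R^{n\times n},\ \det A=1}\mathbb E\|HAG\|_f .
$$
To explain the name, take $H=I$. For absolutely continuous $f$ we have $\|v\|_f=\frac12\int|\partial_vf|$, so $\sqrt{2\pi}\,\mathbb E\|G\|_f=\int|\nabla f|$. For noise uniform on a convex set, the same quantity is its surface area divided by its volume. The infimum selects the best volume-preserving coordinates.

## III. Identification Capacity of the Log-Concave Channel with ISI

### A. Main Results

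The first theorem allows any signal set. It therefore covers nonlinear distortion and any bounded input constraint.

**Theorem 1.** Let $f$ be a log-concave density on $\mathbb R^N$ and let $\mathbb S$ be bounded and nonempty. For every $\ell\ge3$,
$$
\frac{\operatorname{Pack}(\mathbb S,\Omega_\ell)}{\big(C(\log\ell)^8\big)^{N}}\le M(\mathbb S,e^{-\ell})\le6^N\operatorname{Pack}(\mathbb S,\Omega_\ell). \tag{3}
$$
For every $\lambda\in(0,1/2)$,
$$
\log M(\mathbb S,\lambda)=\log\operatorname{Pack}(\mathbb S,\Pi)+O(N), \tag{4}
$$
where the implied constant depends only on $\lambda$.

The second theorem identifies the worst and the best noise of a given covariance.

**Theorem 2.** Let $f$ be log-concave with covariance $\Sigma$, and let $H$ be any $N\times n$ matrix of rank $n$. Let $s_1,\dots,s_n$ be the singular values of $\Sigma^{-1/2}H$, and put
$$
F(\gamma)=\sum_{i=1}^n\log(1+n^\gamma Ps_i).
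$$
For every $\lambda\in(0,1/2)$,
$$
F(1/2)-O(N)\le\log M(H\mathbb Q,\lambda)\le F(1)+O(N), \tag{5}
$$
with constants depending only on $\lambda$. Up to $O(N)$, the lower bound is attained by Gaussian noise. The upper bound is attained by $Z=\Sigma^{1/2}W$, where $W$ has independent uniform entries of variance one.

For the capacity we use the conditions of [10], with wider parameter ranges. All constants in them are required to be independent of $n$.

- **C1 (Stability):** $\sum_k|h_k|$ is bounded, and $K=O(n^\kappa)$ for some $\kappa\in[0,1)$.
- **C2 (Frequency response):** $\inf_\omega|\sum_kh_ke^{-\mathrm i\omega k}|$ is bounded away from zero.
- **C3 (Covariance):** the eigenvalues of $\Sigma$ lie in $[c_1n^{-\mu},c_2n^{\mu/2}]$ for some $c_1,c_2>0$ and $\mu\in[0,2]$.

**Theorem 3.** For ISI channels with log-concave noise that satisfy C1–C3,
$$
\mathbb C_{\rm I}=\liminf_{n\to\infty}\frac{\log\mathcal A_n}{\log n}. \tag{6}
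$$
Moreover,
$$
\mathbb C_{\rm G}\le\mathbb C_{\rm I}\le\mathbb C_{\rm G}+\frac12,\qquad\text{where}\quad \mathbb C_{\rm G}=\frac12-\limsup_{n\to\infty}\frac{\log\det\Sigma}{2n\log n}. \tag{7}
$$
Gaussian noise gives equality on the left, and the filtered uniform noise of Theorem 2 gives equality on the right.

Theorem 1 is proved in Subsections III-B and III-C. Theorems 2 and 3 are derived from it in Subsection III-D.

### B. Achievability

A receiver that knew $T$ could accept $c$ whenever $V(Y-c)\le T$. By Lemma 1(d), it would confuse $c$ with $c+v$ with probability exactly $g(v)$. An overestimate of $T$ by $\sigma$ costs at most a factor $e^\sigma$. The following lemma is the key step. If two random inputs have mean overlap $e^{-a}$, then $T$ can be estimated to within about $\sqrt a$.

**Lemma 2 (Estimation of the noise level).** Let $X,X'$ be independent copies of a nondegenerate centered Gaussian vector, independent of $(Z,T)$. Suppose that $\mathbb E\,g(X-X')\ge e^{-a}$ and $1\le b\le a$. Then there is a Borel function $\theta:\mathbb R^N\to(-\infty,\infty]$ such that
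$$
\Pr\big(T\le\theta(X+Z)\le T+21\sqrt{ab}\,\big)\ge1-3e^{-b}.
$$

*Proof.* See Appendix C. ∎

We need the estimate to hold for every input in a set that is large compared with $\Omega_m$.

**Lemma 3 (Estimation cells).** Let $m\ge3$, $k\ge1$ and $1\le b\le m$. There are a Borel set $\mathbb A$ of positive volume, a body $\mathbb W\supset\mathbb A+\Omega_m$, and a Borel function $\theta$ such that
$$
\Pr\big(T\le\theta(x+Z)\le T+42\sqrt{kmb}\,\big)\ge1-6e^{-b}\qquad\text{for all }x\in\mathbb A, \tag{8}
$$
$$
\log\frac{\operatorname{Vol}(\mathbb W)}{\operatorname{Vol}(\mathbb A)}\le C\sqrt N+CN\Big(\frac1m+\frac{\log m}{\sqrt k}\Big). \tag{9}
$$

*Proof.* See Appendix E. ∎

A random thinning, similar to the padded partitions of metric geometry, places nearby codewords in a common cell.

**Lemma 4 (Thinning).** Let $\mathbb A$ and $\mathbb W$ be as in Lemma 3. Every finite set $\mathbb P\subset\mathbb R^N$ has a subset $\mathbb P'$ with
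$$
|\mathbb P'|\ge|\mathbb P|\,\frac{\operatorname{Vol}(\mathbb A)}{e\operatorname{Vol}(\mathbb W)}
$$
and a map $o:\mathbb P'\to\mathbb R^N$ such that $c'-o(c)\in\mathbb A$ whenever $c,c'\in\mathbb P'$ and $c'-c\in\Omega_m$. This includes the case $c'=c$.

*Proof.* Take a Poisson process of intensity $1/\operatorname{Vol}(\mathbb W)$. Keep $c$ if $c-\mathbb W$ contains exactly one point $o(c)$ of the process and $c-o(c)\in\mathbb A$. This has probability $e^{-1}\operatorname{Vol}(\mathbb A)/\operatorname{Vol}(\mathbb W)$, so some realization keeps enough points. Suppose that $c,c'$ are kept and $c'-c\in\Omega_m$. Then $c'-o(c)\in\mathbb A+\Omega_m\subset\mathbb W$. Uniqueness gives $o(c)=o(c')$, and so $c'-o(c)\in\mathbb A$. ∎

**Codebook Construction:** Fix $\ell\ge3$ and set
$$
a_0=\max\{43^{16},(\log\ell)^8\},\qquad a_j=a_{j-1}^{8/7},\qquad m_j=a_j\ell .
$$
Let $J$ be the least $j\ge0$ with $a_j\ge N+5$. The numbers $a_j^{1/8}$ at least double at each step. Hence
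$$
J\le C\sqrt N,\qquad \sum_ja_j^{-1/8}\le1,\qquad a_j^{1/8}\ge j+2. \tag{10}
$$
For $1\le j\le J$, apply Lemma 3 with $m=m_j$, $k=a_j^{1/2}$ and $b=b_j:=a_j^{1/8}\ell$. This gives $\mathbb A_j$, $\mathbb W_j$ and $\theta_j$. The accuracy in (8) is $\sigma_j=42a_j^{13/16}\ell$. Since $a_j^{1/16}\ge43$,
$$
\sigma_j+b_j\le43a_j^{13/16}\ell\le a_j^{7/8}\ell=m_{j-1}. \tag{11}
$$
Start with a largest subset of $\mathbb S$ whose differences lie outside $\Omega_{m_0}$. Apply Lemma 4 successively for $j=1,\dots,J$, obtaining maps $o_j$. The surviving points form the codebook. The property in Lemma 4 passes to subsets, so it holds on the codebook for every $j$.

**Rate Analysis:** By (2) and $\Omega_\ell\subset\Omega_{m_0}\subset a_0\Omega_\ell$, the initial set has at least $(3a_0)^{-N}\operatorname{Pack}(\mathbb S,\Omega_\ell)$ points. We have $\log m_j=\log a_j+\log\ell\le9a_j^{1/8}$. By (9), the $j$th thinning therefore lowers the logarithm of the size by at most $C\sqrt N+CNa_j^{-1/8}$. By (10), these losses sum to at most $CN$. The codebook thus has the size claimed in (3).

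**Encoding:** Message $i$ is mapped to the $i$th surviving point $c_i$.

**Decoding:** The set $\mathbb D_i$ consists of all $y$ such that
$$
V(y-c_i)\le V_0+3N+4\ell\quad\text{and}\quad V(y-c_i)\le\theta_j\big(y-o_j(c_i)\big)\ \text{ for }1\le j\le J. \tag{12}
$$
The decoder is deterministic and does not observe $T$.

**Type I:** If $c_i$ is sent, then $V(Y-c_i)=V(Z)\le T$, and $c_i-o_j(c_i)\in\mathbb A_j$ for every $j$. Lemma 1(e), (8) and (10) give
$$
\Pr(Y\notin\mathbb D_i)\le e^{-2\ell}+6\sum_{j\ge1}e^{-(j+2)\ell}\le e^{-\ell}.
$$

**Type II:** Suppose that $c_{i'}\ne c_i$ is sent, and let $v=c_{i'}-c_i$. Then $V(Y-c_i)=V(Z+v)$ and $v\notin\Omega_{m_0}$.

If $v\notin\Omega_{m_J}$, we use the first test in (12). Since $V_0\le T$ and $m_J\ge3N+5\ell$, Lemma 1(d) gives
$$
\Pr(Y\in\mathbb D_i)\le e^{3N+4\ell-m_J}\le e^{-\ell}.
$$

Otherwise, $v\in\Omega_{m_j}\setminus\Omega_{m_{j-1}}$ for some $1\le j\le J$. By Lemma 4, $x=c_{i'}-o_j(c_i)$ lies in $\mathbb A_j$. Acceptance requires $V(Z+v)\le\theta_j(x+Z)$. Hence (8), Lemma 1(d) and (11) give
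$$
\begin{aligned}
\Pr(Y\in\mathbb D_i)&\le\Pr\big(\theta_j(x+Z)>T+\sigma_j\big)+\Pr\big(V(Z+v)\le T+\sigma_j\big)\\
&\le6e^{-b_j}+e^{\sigma_j-m_{j-1}}\le7e^{-b_j}\le e^{-\ell}.
\end{aligned}
$$

This proves the lower bound in (3). The lower bound in (4) follows by taking $\ell=\max\{3,\log(1/\lambda)\}$ and using $\Omega_\ell\subset\ell\Pi$ and (2).

### C. Upper Bound (Converse Proof)

We use the usual pairwise argument, as in [4], [8]. For distinct codewords of a code with error $\lambda$, splitting the overlap integral over $\mathbb D_i$ and its complement gives
$$
g(c_{i'}-c_i)\le\Pr(c_i+Z\notin\mathbb D_i)+\Pr(c_{i'}+Z\in\mathbb D_i)\le2\lambda .
$$
If $\lambda=e^{-\ell}$ with $\ell\ge3$, then $2\lambda<e^{-\ell/2}$. All differences thus lie outside $\Omega_{\ell/2}\supset\Omega_\ell/2$, and (2) gives the upper bound in (3).

For any $\lambda<1/2$, Lemma 1(b) gives $\|c_{i'}-c_i\|_f\ge1-2\lambda$. All differences then lie outside $(\frac12-\lambda)\Pi$, and (2) gives the upper bound in (4). This proves Theorem 1. ∎

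### D. Evaluation of the Packing Numbers

**Proof of Theorem 2.** Subtracting the mean and multiplying the output by $\Sigma^{-1/2}$, we may assume that $\mathbb EZ=0$ and $\Sigma=I$. The $s_i$ are then the singular values of $H$.

*Packing by balls.* The cube $\mathbb Q$ lies in $\sqrt nP\mathbb B$, and by (1) this ball is covered by $C^n$ translates of $\mathbb Q$. Replacing the cube by the ball therefore changes packing numbers by a factor of at most $C^n$.

The set $\{x:|Hx|\le t\}$ is an ellipsoid with semi-axes $t/s_i$. Its sum with $\sqrt nP\mathbb B$ lies between the ellipsoid with semi-axes $t/s_i+\sqrt nP$ and twice that ellipsoid. So (1) gives
$$
\log\operatorname{Pack}(H\mathbb Q,t\mathbb B)=\sum_i\log(1+\sqrt nPs_i/t)+O(n).
$$
Since $n\log(N/n)\le N$, we obtain
$$
\log\operatorname{Pack}(H\mathbb Q,N^{1/2-\gamma}\mathbb B)=F(\gamma)+O(N),\qquad \tfrac12\le\gamma\le1. \tag{13}
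$$

*Lower bound.* Test $Z$ against $Z+v$ by thresholding the component along $v$ at its midpoint. Chebyshev's inequality gives $g(v)\le8/|v|^2$. Since $g\ge1/2$ on $\Pi/2$, we get $\Pi\subset8\mathbb B$. Now (2), (4) and (13) give the lower bound in (5). For Gaussian noise $\Pi=\sqrt{2\pi}\,\mathbb B$, so this bound is attained.

*Upper bound.* Put $t=V_0+3N+4$ and $\mathbb K'=\mathbb K_t\cap2\sqrt N\mathbb B$. Lemma 1(e) and Markov's inequality give $\Pr(Z\in\mathbb K')\ge1/2$. Therefore
$$
\operatorname{Vol}(\mathbb K')\ge e^{V_0}/2\ge c^N,
$$
where the last step is the slicing theorem (T7).

Let $x,x'\in\mathbb K'$ and $v=(x-x')/2$. For $z\in(\mathbb K_t+x')/2$, both $z$ and $z+v$ lie in $\mathbb K_t$. Thus
$$
g(v)\ge e^{-t}2^{-N}\operatorname{Vol}(\mathbb K_t)\ge e^{-9N}.
$$
It follows that $\|v\|_f\le9N$, and clearly $|v|\le2\sqrt N$. So the body $\Pi'=\Pi\cap N^{-1/2}\mathbb B$ contains $(\mathbb K'-x')/(18N)$ and has volume at least $(c/N)^N$. The ball $N^{-1/2}\mathbb B$ has volume at most $(C/N)^N$. By (2),
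$$
\operatorname{Pack}(H\mathbb Q,\Pi)\le\operatorname{Pack}(H\mathbb Q,\Pi')\le C^N\operatorname{Pack}(H\mathbb Q,N^{-1/2}\mathbb B).
$$
Together with (4) and (13), this gives the upper bound in (5).

For independent uniform entries of variance one, $g(v)=\prod_t(1-|v_t|/\sqrt{12})_+$. Then $\Pi$ is the $\ell_1$ ball of radius $\sqrt{12}$. It contains $N^{-1/2}\mathbb B$ with volume ratio at most $C^N$, so (2), (4) and (13) show that the upper bound is attained. ∎

The next lemma is needed for Theorem 3 and also in the proof of Lemma 3.

**Lemma 5 (Inscribed ellipsoid).** Let $\mathbb L\subset\mathbb R^d$ be the unit ball of a norm $\int|\langle v,u\rangle|\,d\nu(u)$, where $\nu$ is a finite measure of bounded support. There is a centered ellipsoid $\mathcal E\subset\mathbb L$ such that
$$
\operatorname{Pack}(\mathbb L,t\mathcal E)\le C\sqrt d\,e^{5d/\sqrt t}\qquad\text{for all }t\ge1 .
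$$
In particular, $\operatorname{Vol}(\mathbb L)\le C^d\operatorname{Vol}(\mathcal E)$.

*Proof.* See Appendix D. ∎

**Proof of Theorem 3.** Let $\Pi_H=\{x\in\mathbb R^n:\|Hx\|_f\le1\}$. We first show that
$$
(2\mathcal A_n)^{-n}\le\operatorname{Vol}(\Pi_H)\le(C/\mathcal A_n)^n. \tag{14}
$$
For convex sets this comparison is due to Giannopoulos and Papadimitrakis [14].

Let $\det A=1$ and $\rho=\mathbb E\|HAG\|_f$. By Markov's inequality, $AG\in2\rho\Pi_H$ with probability at least $1/2$. The density of $AG$ is at most $(2\pi)^{-n/2}\le1/2$, so $\operatorname{Vol}(2\rho\Pi_H)\ge1$. This gives the left inequality.

For the right inequality, apply Lemma 5 to $\Pi_H$ and write the ellipsoid as $\mathcal E=rA\mathbb B$ with $\det A=1$. Then $\mathcal A_n\le\mathbb E|G|/r\le\sqrt n/r$. Hence $\operatorname{Vol}(\Pi_H)\le C^n\operatorname{Vol}(r\mathbb B)\le(C/\mathcal A_n)^n$.

From here on, constants may depend on $P$, $\lambda$ and C1–C3. We have $N=O(n)$. By Parseval's identity, the singular values of $H$ are bounded above and away from zero. By C3,
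$$
s_i\ge cn^{-\mu/4}\ge cn^{-1/2}.
$$
Since $\Pi\subset8\Sigma^{1/2}\mathbb B$, we get $\Pi_H\subset C\sqrt n\,\mathbb B$, and hence $\log\operatorname{Vol}(\mathbb Q+\Pi_H)=O(n)$. Also $\operatorname{Pack}(H\mathbb Q,\Pi)=\operatorname{Pack}(\mathbb Q,\Pi_H)$. Now (1), (4) and (14) yield, for each $\lambda<1/2$,
$$
\log M(H\mathbb Q,\lambda)=n\log\mathcal A_n+O(n). \tag{15}
$$
This proves (6).

For $\frac12\le\gamma\le1$, the lower bound on the $s_i$ gives
$$
F(\gamma)=\gamma n\log n+\tfrac12\log\det(H^{\mathsf T}\Sigma^{-1}H)+O(n).
$$
Write $H=U(H^{\mathsf T}H)^{1/2}$, where $U$ has orthonormal columns. We have $\log\det(H^{\mathsf T}H)=O(n)$. Cauchy interlacing and C3 give $\log\det(U^{\mathsf T}\Sigma^{-1}U)=-\log\det\Sigma+O(K\log n)$. Thus
$$
F(\gamma)=\gamma n\log n-\tfrac12\log\det\Sigma+O(n). \tag{16}
$$
Theorem 2 now gives (7) and both equality cases. ∎

## IV. Interpretation of the Capacity Formula

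**ISI and correlation.** For Gaussian noise under C1–C3, the capacity does not depend on the taps. The spectrum matters only through $\det\Sigma$, and
$$
\frac12-\frac\mu4\le\mathbb C_{\rm G}\le\frac12+\frac\mu2 .
$$
The choices $\Sigma=n^\beta I$ with $-\mu\le\beta\le\mu/2$ attain every value in this range. The capacity is therefore not a function of $(\kappa,\mu)$ when $\mu>0$, which resolves the monotonicity question discussed in [10]. At fixed noise variances, correlation cannot lower the Gaussian capacity, by Hadamard's inequality. When $\log\det\Sigma=o(n\log n)$, the value is $1/2$, in agreement with [6] and [7].

**Shape of the noise.** Noises with the same covariance can differ in capacity by $1/2$. Theorem 2 is a coding counterpart of the Petty and Zhang projection inequalities (see [13]). Those inequalities say that, among convex sets of a given volume, the polar projection body has the largest volume for ellipsoids and the smallest for simplices.

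**Error level.** By (15), tolerating any fixed error below $1/2$ does not raise the rate. The bound (3) also applies to errors that decrease with the block length.

### A. Noise with Nonlinear Memory

The formula can be evaluated for noise that is not built from independent variables. Fix $\alpha\in(0,1)$ and $\beta\ge0$. Let $W$ have density proportional to
$$
e^{-\Psi(w)}\prod_{t=1}^N(1-w_t^2)^\alpha,\qquad w\in(-1,1)^N,
$$
where $\Psi$ is twice continuously differentiable, $|\partial_t\Psi|\le\beta$ and $0\preceq\nabla^2\Psi\preceq\beta I$. For instance, $\Psi(w)=\sum_t(w_t-w_{t-1})^4$ gives a nonlinear Markov chain.

**Proposition 1.** Let $Z=AW$ with $A$ invertible, and let $H$ have rank $n$. Define $F$ as in Theorem 2, using the singular values of $A^{-1}H$. For every $\lambda\in(0,1/2)$,
$$
\log M(H\mathbb Q,\lambda)=F\big(1/(1+\alpha)\big)+O(N),
$$
with a constant depending only on $\alpha$, $\beta$ and $\lambda$.

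*Proof.* See Appendix F. ∎

With $A=I$ and C1–C2, the capacity is $1/(1+\alpha)$ for every admissible interaction $\Psi$. With $\Psi=0$ and $A$ a suitable multiple of $\Sigma^{1/2}$, the noise has covariance $\Sigma$. Under C1–C3, (16) then gives the capacity $\mathbb C_{\rm G}+\frac1{1+\alpha}-\frac12$. So every value in the interval (7) occurs.

## V. Conclusions

For log-concave noise and a fixed error level, testing one signal against all others costs only $O(N)$ nats more than separating the signals in pairs. Under C1–C3, this makes the identification capacity a surface area exponent, determines it for colored Gaussian noise, and identifies the extreme noises of a given covariance. We have not determined the coefficient of the linear term, nor whether the factor $(\log\ell)^{8N}$ in (3) can be removed. The proofs use log-concavity essentially, and we make no claim for other noise laws.

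## Appendix A. Results Used

**(T1) Prékopa [15].** Marginals of log-concave functions are log-concave.

**(T2) Ehrhard [16].** Let $\Gamma$ be a nondegenerate Gaussian measure, let $\mathbb U_0,\mathbb U_1$ be convex sets of positive measure, and let $0<s<1$. Then
$$
\Phi^{-1}\big(\Gamma((1-s)\mathbb U_0+s\mathbb U_1)\big)\ge(1-s)\Phi^{-1}(\Gamma(\mathbb U_0))+s\,\Phi^{-1}(\Gamma(\mathbb U_1)).
$$

**(T3) Caffarelli [17], in dimension one.** A random variable with density $\varphi w$, where $w$ is log-concave, has the law of a nondecreasing 1-Lipschitz function of a standard normal variable. In particular, each of its two tails at distance $u$ from the median has probability at most $\bar\Phi(u)$.

**(T4) Lewis [18] and Ball [19].** A norm $\sum_j|\langle v,w_j\rangle|$ on $\mathbb R^d$ with finitely many terms takes, in suitable linear coordinates, the form $d^{-1}\sum_jq_j|\langle v,u_j\rangle|$. Here $q_j>0$, $|u_j|=1$ and $\sum_jq_ju_ju_j^{\mathsf T}=I$. For such data and any integrable $\chi\ge0$, the Brascamp–Lieb inequality states that
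$$
\int_{\mathbb R^d}\prod_j\chi(\langle x,u_j\rangle)^{q_j}\,dx\le\Big(\int_{\mathbb R}\chi\Big)^d .
$$

**(T5) Figiel–Tomczak-Jaegermann and Pisier [20, Chs. 2–3].** Let $\mathbb L\subset\mathbb R^N$ be a body with norm $\|\cdot\|_{\mathbb L}$, and suppose that $\mathcal E\subset\mathbb L\subset D\mathcal E$ for a centered ellipsoid $\mathcal E$. Then some invertible $A$ satisfies
$$
\mathbb E\|AG\|_{\mathbb L}\cdot\mathbb E\sup_{x\in A^{-1}\mathbb L}\langle x,G\rangle\le CN(1+\log D).
$$

**(T6) Urysohn [20, Ch. 1].** If the support function of a body $\mathbb L$ has mean $w$ on the unit sphere, then $\operatorname{Vol}(\mathbb L)\le\operatorname{Vol}(w\mathbb B)$.

**(T7) The slicing theorem of Klartag and Lehec [21].** A log-concave density on $\mathbb R^N$ with identity covariance is bounded by $C^N$.

**(T8) Brascamp–Lieb variance inequality [22].** Let $e^{-V}$ be a density on an open convex set, with $V$ twice continuously differentiable and $\nabla^2V\succ0$. Every Lipschitz function $u$ satisfies $\operatorname{Var}u\le\mathbb E\langle(\nabla^2V)^{-1}\nabla u,\nabla u\rangle$.

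## Appendix B. Proof of Lemma 1

(a) Evenness and $g(0)=1$ are clear, and continuity follows from the continuity of translation in $L_1$. The integrand defining $g$ is log-concave in $(z,v)$, so (T1) applies. Finally,
$$
g(v)=\int e^{-t}\operatorname{Vol}\big(\mathbb K_t\cap(\mathbb K_t-v)\big)\,dt
$$
is a mixture of autocorrelations, so it is positive definite.

(b) Let $v\ne0$. For $y\in v^\perp$, let $L_t(y)$ be the length of the chord of $\mathbb K_t$ on the line $y+\mathbb Rv$. Then
$$
\frac{1-g(\epsilon v)}\epsilon=\int e^{-t}\int_{v^\perp}\min\{L_t(y)/\epsilon,\,|v|\}\,dy\,dt .
$$
As $\epsilon\downarrow0$, this increases to
$$
\|v\|_f=\int_{V_0}^\infty e^{-t}\,|v|\operatorname{Vol}_{N-1}\big(\operatorname{proj}_{v^\perp}\mathbb K_t\big)\,dt>0.
$$
The case $\epsilon=1$ gives $1-g(v)\le\|v\|_f$. The convex function $\epsilon\mapsto-\log g(\epsilon v)$ vanishes at $0$ and has right derivative $\|v\|_f$ there. Hence $g(v)\le e^{-\|v\|_f}$. This also shows that $\|\cdot\|_f$ is finite, since $g>0$ near $0$.

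By Cauchy's projection formula, the factor multiplying $e^{-t}$ in the last display equals $\frac12\int|\langle v,u\rangle|\,dS_t(u)$, where $S_t$ is the surface area measure of $\mathbb K_t$. Integrating over $t$ gives $\nu$.

(c) This follows from (a), (b) and the inequality $g(v/a)\ge g(v)^{1/a}$, which holds by log-concavity.

(d) Integrating the density of $(Z,T)$ over $t$ shows that the probability equals $\int\min\{f(z),e^\sigma f(z+v)\}\,dz$.

(e) Translate so that $V(0)=V_0$. Convexity gives $V(z/2)\le(V(z)+V_0)/2$. Hence
$$
\mathbb Ee^{(V(Z)-V_0)/2}=\int e^{-(V(z)+V_0)/2}\,dz\le\int f(z/2)\,dz=2^N .
$$
So $\mathbb Ee^{(T-V_0)/2}\le2^{N+1}\le e^{3N/2}$, and Markov's inequality finishes the proof. ∎

## Appendix C. Proof of Lemma 2

Let $\Gamma$ be the law of $X$, and put $Y=X+Z$ and $p(y,t)=\Gamma(y-\mathbb K_t)$. The pair $(Y,T)$ has density $e^{-t}p(y,t)$. We show that $p(Y,T)$ is concentrated on a logarithmic scale. The factor $e^{-t}$ then confines $T$ to a short interval determined by $Y$.

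*Step 1: concentration.* Since $V$ is convex,
$$
(1-s)\mathbb K_{t_0}+s\mathbb K_{t_1}\subset\mathbb K_{(1-s)t_0+st_1}.
$$
By (T2), $\Phi^{-1}(p(y,t))$ is therefore jointly concave in $(y,t)$, with the value $-\infty$ where $p=0$. It follows that
$$
\mathcal C=\{(y,t,r):\ p(y,t)\ge\bar\Phi(r)\}=\{(y,t,r):\ \Phi^{-1}(p(y,t))+r\ge0\}
$$
is convex.

Let $U$ be uniform on $(0,1)$ and independent of everything else. Define $R$ by
$$
\bar\Phi(R)=U\,p(Y,T).
$$
Given $(Y,T)=(y,t)$, the density of $R$ is $\varphi(r)/p(y,t)$ on $\{r:\bar\Phi(r)\le p(y,t)\}$. So $(Y,T,R)$ has density $e^{-t}\varphi(r)\mathbf 1_{\mathcal C}$. By (T1), $R$ has density $\varphi w$ with $w$ log-concave. If $r_0$ is its median, (T3) gives
$$
\Pr(R>r_0+u)\le\bar\Phi(u),\qquad\Pr(R<r_0-u)\le\bar\Phi(u)\qquad(u\ge0). \tag{17}
$$

*Step 2: the median.* By Lemma 1(d),
$$
2\,\mathbb E\bar\Phi(R)=\mathbb Ep(Y,T)=\Pr\big(V(Z+X-X')\le T\big)=\mathbb Eg(X-X')\ge e^{-a}.
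$$
If $r_0\ge0$, then (17) gives
$$
\mathbb E\bar\Phi(R)\le\Pr(R<r_0/2)+\bar\Phi(r_0/2)\le2\bar\Phi(r_0/2)\le e^{-r_0^2/8}.
$$
Then $r_0^2\le8(a+\log2)$. So $r_0\le4\sqrt a$ in all cases.

*Step 3: a window for $p$.* Put $u=\sqrt{2b}$, so that $\bar\Phi(u)\le e^{-b}/2$. Let
$$
p_-=\bar\Phi(r_0+u),\qquad p_+=e^b\,\bar\Phi(r_0-u).
$$
If $|R-r_0|\le u$ and $U\ge e^{-b}$, then $p(Y,T)=\bar\Phi(R)/U$ lies in $[p_-,p_+]$. Thus
$$
\Pr\big(p_-\le p(Y,T)\le p_+\big)\ge1-2e^{-b}. \tag{18}
$$
Put $\sigma=21\sqrt{ab}$. Integrating the standard bound $\varphi(r)/\bar\Phi(r)\le1+\max\{r,0\}$ over $[r_0-u,r_0+u]$, and using $1\le b\le a$, we get
$$
b+\log\frac{p_+}{p_-}\le2b+2u(1+4\sqrt a+u)\le(6+10\sqrt2)\sqrt{ab}\le\sigma. \tag{19}
$$

*Step 4: the estimator.* Let $\tau(y)=\inf\{t:p(y,t)\ge p_-\}\in[V_0,\infty]$. Since $p$ is nondecreasing in $t$, the function $\tau$ is Borel and
$$
1=\iint e^{-t}p(y,t)\,dt\,dy\ge p_-\int e^{-\tau(y)}\,dy .
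$$
Together with (19), this gives
$$
\Pr\big(T>\tau(Y)+\sigma,\ p(Y,T)\le p_+\big)\le p_+e^{-\sigma}\int e^{-\tau(y)}\,dy\le e^{-\sigma}\frac{p_+}{p_-}\le e^{-b}.
$$
Also, $p(Y,T)\ge p_-$ implies $\tau(Y)\le T$. By (18), we conclude that $\tau(Y)\le T\le\tau(Y)+\sigma$ with probability at least $1-3e^{-b}$. Take $\theta=\tau+\sigma$. ∎

## Appendix D. Proof of Lemma 5

We adapt Ball's volume ratio argument [19]. Write $\|\cdot\|$ for the given norm. Approximating $\nu$ by a finitely supported measure and rescaling, we obtain a norm $\|\cdot\|'$ with finitely many terms such that $\|v\|\le\|v\|'\le2\|v\|$. Use the coordinates of (T4) for $\|\cdot\|'$.

Taking traces gives $\sum_jq_j=d$. By the Cauchy–Schwarz inequality, $\|v\|'\le|v|/\sqrt d$. So $\mathcal E=\sqrt d\,\mathbb B$ lies in $\mathbb L$.

For $b\ge1$, let
$$
h(s)=\min_{w\in\mathbb R}\big\{(s-w)^2/2+b|w|\big\}.
$$
This equals $s^2/2$ for $|s|\le b$ and $b|s|-b^2/2$ otherwise. Hence
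$$
\int e^{-h}\le\sqrt{2\pi}+\frac2be^{-b^2/2}\le\sqrt{2\pi}\,e^{1/b}.
$$
If $x=y+\epsilon v$ with $y\in\mathcal E$ and $v\in\mathbb L$, then
$$
\sum_jq_jh(\langle x,u_j\rangle)\le\frac{|y|^2}2+b\epsilon d\|v\|'\le\frac d2+2b\epsilon d .
$$
Applying (T4) with $\chi=e^{-h}$ gives
$$
\operatorname{Vol}(\mathcal E+\epsilon\mathbb L)\le(2\pi e)^{d/2}e^{2b\epsilon d+d/b}.
$$
Stirling's formula gives $\operatorname{Vol}(\mathcal E)\ge c(2\pi e)^{d/2}/\sqrt d$. By (1),
$$
\operatorname{Pack}(\mathbb L,t\mathcal E)\le\frac{\operatorname{Vol}(\mathcal E+(2/t)\mathbb L)}{\operatorname{Vol}(\mathcal E)} .
$$
Choosing $\epsilon=2/t$ and $b=\sqrt t$ proves the packing bound. The volume bound follows from the case $t=1$, because a maximal packing gives a covering. ∎

## Appendix E. Proof of Lemma 3

We fit a Gaussian vector inside $\Omega_m$, enlarge it by the factor $\sqrt k$, and apply Lemma 2.

*Step 1: truncation.* Let $\mathcal E\subset\Pi$ be the ellipsoid of Lemma 5, and put $\mathbb L=\Omega_m\cap m^3\mathcal E$. By Lemma 1(c), $\mathcal E/2\subset\mathbb L\subset m^3\mathcal E$, and
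$$
\operatorname{Pack}(\Omega_m,m^3\mathcal E)\le\operatorname{Pack}(\Pi,m^2\mathcal E)\le C\sqrt Ne^{5N/m}.
$$
Every point of $\Omega_m$ differs from some point of a maximal packing by an element of $2\Omega_m\cap m^3\mathcal E\subset2\mathbb L$. So $\Omega_m$ is covered by at most $C\sqrt Ne^{5N/m}$ translates of $2\mathbb L$.

*Step 2: the Gaussian vector.* By (T5) and scaling, there is an invertible $A_1$ with
$$
\mathbb E\|A_1G\|_{\mathbb L}=\tfrac12,\qquad\mathbb E\sup_{x\in A_1^{-1}\mathbb L}\langle x,G\rangle\le CN\log m. \tag{20}
$$
Then $A_1G\in\mathbb L\subset\Omega_m$ with probability at least $1/2$. Hence $\mathbb Eg(A_1G)\ge e^{-m}/2\ge e^{-2m}$.

Put $A=\sqrt kA_1$ and $X=AG$. By Lemma 1(a) and Bochner's theorem, $g$ is the characteristic function of some random vector $\xi$. Since $X-X'$ has the law of $\sqrt{2k}A_1G$, Jensen's inequality gives
$$
\mathbb Eg(X-X')=\mathbb Ee^{-k|A_1^{\mathsf T}\xi|^2}\ge\Big(\mathbb Ee^{-|A_1^{\mathsf T}\xi|^2/2}\Big)^{2k}=\big(\mathbb Eg(A_1G)\big)^{2k}\ge e^{-4km}.
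$$

*Step 3: the cell.* Take $\theta$ from Lemma 2 with $a=4km$. By Fubini's theorem and Markov's inequality, the inputs $x$ that satisfy the inequality in (8) form a Borel set of probability at least $1/2$ under $X$. Let $\mathbb A$ be its intersection with the shell
$$
\big\{x:\ \big||A^{-1}x|^2-N\big|\le3\sqrt N\big\}.
$$
By Chebyshev's inequality the shell has probability at least $7/9$, so $\Pr(X\in\mathbb A)\ge1/4$.

Put $r^2=N+3\sqrt N$ and $\mathbb W=rA\mathbb B+\Omega_m$. Then $\mathbb W\supset\mathbb A+\Omega_m$. Bounding the standard Gaussian density from above on $A^{-1}\mathbb A$ and from below on $r\mathbb B$ gives
$$
\operatorname{Vol}(A^{-1}\mathbb A)\ge\tfrac14(2\pi e)^{N/2}e^{-3\sqrt N/2},\qquad\operatorname{Vol}(r\mathbb B)\le(2\pi e)^{N/2}e^{3\sqrt N/2}. \tag{21}
$$

*Step 4: the volume ratio.* By (20) and $\mathbb E|G|\ge c\sqrt N$, the support function of $2A^{-1}\mathbb L$ has spherical mean $w\le C\sqrt{N/k}\,\log m$. Support functions add under Minkowski sums, so (T6) gives
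$$
\operatorname{Vol}(r\mathbb B+2A^{-1}\mathbb L)\le(1+w/r)^N\operatorname{Vol}(r\mathbb B)\le e^{CN(\log m)/\sqrt k}\operatorname{Vol}(r\mathbb B).
$$
By Step 1, $A^{-1}\mathbb W$ is covered by at most $C\sqrt Ne^{5N/m}$ translates of $r\mathbb B+2A^{-1}\mathbb L$. Combining this with (21) proves (9). ∎

## Appendix F. Proof of Proposition 1

Multiplying the output by $A^{-1}$, we may assume that $Z=W$. Constants may depend on $\alpha$ and $\beta$. Put $q=1+\alpha$ and $\delta=N^{-1/q}$. We show that
$$
c\delta[-1,1]^N\subset\Pi,\qquad\operatorname{Vol}(\Pi)\le(C\delta)^N. \tag{22}
$$
The cube in (22) then lies in both $\Pi$ and $c\delta\sqrt N\mathbb B$, with volume ratios at most $C^N$. The proposition follows from (2), (4) and the ball estimate (13) with $\gamma=1/q$.

Since $|\partial_t\Psi|\le\beta$, the density of $W_t$ given all other coordinates is within constant factors of $(1-w^2)^\alpha$. By averaging, the same holds given any subset of the other coordinates.

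*The volume bound.* Let $v\in\Pi/2$. Then $g(v)\ge1/2$, so $|v_t|<2$ for all $t$. Conditioning on the coordinates one at a time gives
$$
\tfrac12\le g(v)\le\Pr\big(W+v\in[-1,1]^N\big)\le\exp\Big(-c\sum_t|v_t|^q\Big).
$$
So $\Pi$ lies in an $\ell_q$ ball of constant radius, whose volume is at most $(C\delta)^N$.

*The inclusion.* Up to a constant, $V=\Psi+\sum_t\psi(w_t)$, where $\psi(w)=-\alpha\log(1-w^2)$. The density vanishes on the boundary of the cube. Hence $\|v\|_f=\frac12\mathbb E|\partial_vV|$ and $\mathbb E\,\partial_vV=0$.

Let $\eta$ be the continuous function that equals $\psi'$ on $[-1+\delta,1-\delta]$ and is constant on each side of this interval. The bound on the density of $W_t$ gives
$$
\mathbb E|\psi'(W_t)-\eta(W_t)|\le C\delta^\alpha,\qquad\mathbb E\eta'(W_t)\le C\delta^{\alpha-1}.
$$
Let $\max_t|v_t|\le\delta$, and put $u(w)=\partial_v\Psi(w)+\sum_tv_t\eta(w_t)$. Then
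$$
\mathbb E|\partial_vV-u|\le CN\delta^{1+\alpha}=C,
$$
and so $|\mathbb Eu|\le C$. Almost everywhere, $\nabla u=\Lambda v$, where $\Lambda=\nabla^2\Psi+\operatorname{diag}(\eta'(w_t))$. We have $0\preceq\Lambda\preceq\nabla^2V$, and therefore $\Lambda(\nabla^2V)^{-1}\Lambda\preceq\Lambda$. By (T8),
$$
\operatorname{Var}u\le\mathbb E\langle\Lambda v,v\rangle\le C|v|^2\delta^{\alpha-1}\le CN\delta^{1+\alpha}=C .
$$
Thus $\|v\|_f\le C$, which proves (22). ∎
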